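# Hardest One-Dimensional Subproblems in Gaussian Random Designs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In white noise, the modulus of continuity $b$ of a linear functional over a convex class measures how hard the functional is to estimate. We find the corresponding rule for regression with $n$ independent Gaussian design vectors and Gaussian errors of size $\sigma$. The class is any compact convex set, in any dimension, and the functional is any continuous affine one. One further quantity enters: a local entropy number $r_n$ of the class.

If the design covariance is known to be the identity, the minimax error is $b((\sigma+r_n)/\sqrt n)$, up to absolute constants in front and in the index of $r$. If the covariance is only known to lie between $I$ and $2I$, it is $b(\sigma/\sqrt n+r_n)$. This second evaluation holds up to factors $n^{o(1)}$ in the size and index of $r$, provided the diameter of the class is at most $\sigma\exp(n^{o(1)})$.

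Thus the part of the unknown that cannot be learned acts as Gaussian noise in the first case, and as the deterministic noise of optimal recovery in the second.

**AMS Subject Classifications:** Primary 62C20; secondary 62J05, 41A46.

**Key Words and Phrases:** Modulus of continuity, optimal recovery, unknown design, local entropy, Stein's heuristic.

## 1. Introduction

Let $(a_1,y_1),\dots,(a_n,y_n)$ be independent observations from

$$y_i=\langle a_i,x\rangle+\sigma z_i,\qquad a_i\sim N(0,\Sigma),\quad z_i\sim N(0,1),\tag{1.1}$$

with $z_i$ independent of $a_i$. The unknown $x$ belongs to a convex class $\mathbf X$, and we want the value of an affine functional $L(x)$. How small can the error be made?

Stein (1956) suggested looking for the hardest one-dimensional subproblem. For a fixed design, Donoho and Liu (1989) and Donoho (1994) showed that this gives the right answer, and expressed it through the modulus of continuity. They also showed that the same modulus governs optimal recovery, in which an opponent chooses the noise. The principle extends to convex sets of distributions (Juditsky and Nemirovski, 2009; Polyanskiy and Wu, 2019). But the laws (1.1) do not form a convex set, and Robins and Ritov (1997) showed that it can matter greatly whether the law of a design is known.

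The heuristic predicts the error $b(\sigma/\sqrt n)$ in (1.1). We show that it needs one correction. Let $r_n$ be the largest scale at which $\mathbf X$ contains $e^n$ roughly equidistant points. Then, to the accuracy stated in Section 3,

> *the full problem is as hard as the hardest one-dimensional subproblem with additional noise of size $r_n$ in each response; this noise averages out if $\Sigma$ is known, and does not if $\Sigma$ is unknown.*

There are three implications.

**[I1]** *Evaluation of the minimax error.* The error is $b((\sigma+r_n)/\sqrt n)$ for $\Sigma=I$, and $b(\sigma/\sqrt n+r_n)$ for unknown $I\le\Sigma\le2I$. The first formula is accurate to constants, including a constant in the index of $r$. The second has slack $n^{o(1)}$ in the size and index of $r$, as long as the ratio of diameter to noise is at most $\exp(n^{o(1)})$.

**[I2]** *The scope of Stein's heuristic.* Fix $\sigma>0$. Suppose that $\mathbf X$ has metric entropy $\varepsilon^{-1/s+o(1)}$, and that $b(\varepsilon)=\varepsilon^{q+o(1)}$ with $q>0$. With $\Sigma$ unknown, the error is $n^{-q\min(s,1/2)+o(1)}$. So the uncorrected heuristic gives the right exponent exactly when $s\ge1/2$, the threshold in Dudley's entropy condition.

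**[I3]** *Near minimaxity of optimal recovery.* With $\Sigma$ unknown, our upper bound is attained by an optimal recovery rule. It is computed from the observed design, for the convex hull of a net of $\mathbf X$. In the situation of [I2], no bias correction of any order can improve its exponent.

The closest earlier results are of three kinds.

- Cai and Guo (2017) and Javanmard and Montanari (2018) compare known and unknown covariance for sparse vectors. Robins et al. (2009) give semiparametric lower bounds for Hölder classes.
- Verzelen and Gassiat (2018) and Kong and Valiant (2018) show that an unknown covariance can conceal the explained variance in dense regression. Lu (2026) treats linear functionals when the dimension is proportional to $n$.
- Armstrong and Kolesár (2018) give optimality theory for general convex classes conditional on the design. Hirshberg and Wager (2021) give sufficient conditions for efficiency. For known designs, Mou, Wainwright and Bartlett (2022) show, under shattering conditions, that error in learning the regression function enters the lower bound.

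We know of no earlier two-sided evaluation for an arbitrary functional over an arbitrary convex class. Our main task is the lower bound for unknown $\Sigma$. It must be built from a packing alone, with no coordinates, sparsity or symmetry to work with.

## 2. Risk of the Hardest Subproblem

Throughout, $\mathbf X\subset l_2$ is compact and convex with diameter $D$, the functional $L$ is affine and continuous on $\mathbf X$, the noise level $\sigma$ is known, and $n\ge30$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

In infinite dimension, $\langle a_i,v\rangle$ denotes a centered Gaussian process with covariance $\langle v,\Sigma v'\rangle$. Our estimators use finitely many of these variables. Our priors live on a finite-dimensional subspace, off which $\Sigma=I$ and the design is ancillary. We write $Av=(\langle a_i,v\rangle)_i$.

Define the minimax root mean squared errors

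$$R_I^*=\inf_{\hat L}\sup_{x\in\mathbf X,\ \Sigma=I}\big(E(\hat L-L(x))^2\big)^{1/2},\qquad
R_U^*=\inf_{\hat L}\sup_{x\in\mathbf X,\ I\le\Sigma\le2I}\big(E(\hat L-L(x))^2\big)^{1/2},$$

and the modulus

$$b(\varepsilon)=\max\{L(x)-L(x'):\ x,x'\in\mathbf X,\ \|x-x'\|\le\varepsilon\}.$$

The modulus is continuous and nondecreasing, and convexity makes $b(\varepsilon)/\varepsilon$ nonincreasing. In particular $b$ is subadditive.

For $\Sigma=I$, two points at distance at most $\sigma/\sqrt n$ give laws with Kullback–Leibler divergence at most $1/2$. Hence

$$R_U^*\ge R_I^*\ge b(\sigma/\sqrt n)/4.\tag{2.1}$$

To improve on this, define for real $m>0$

$$r_m=\sup\{\varepsilon:\ \mathbf X\text{ contains at least }e^m\text{ points with all mutual distances in }[\varepsilon,4\varepsilon]\},$$

where $\varepsilon>0$ and $\sup\emptyset=0$. This inverts the local entropy of Le Cam (1973) and Birgé (1983); see Neykov (2022) for its role in estimating $x$ itself. By convexity, such a set of points exists for every $\varepsilon<r_m$.

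**Lemma 2.1.** *Let $\varepsilon>r_m$ and let $j\ge1$ be an integer. An $\varepsilon$-separated subset of $\mathbf X$ lying in a ball of radius $2^j\varepsilon$ has at most $e^{jm}$ points.*

Both of our lower bounds use a hardest segment, thickened by a set on which $L$ is nearly constant.

**Lemma 2.2 (Thickening Lemma).** *Let $0<t\le\varepsilon<r_m$, and let $x_+,x_-$ attain $b(t)>0$. There is a set $F\subset\mathbf X$ of at least $e^mt/(9\varepsilon)$ points, with mutual distances in $[\varepsilon,4\varepsilon]$, having the following property.*

*Suppose two priors place $x$ in $\frac12\operatorname{conv}F+\frac12x_+$ and in $\frac12\operatorname{conv}F+\frac12x_-$ respectively, and the resulting laws of the data are within $1/2$ in total variation. Then every estimator errs by at least $b(t)/8$, with probability at least $1/4$, under one of the priors.*

The proofs are in Section 8.

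## 3. Risk of the Full Problem

**Theorem 3.1 (Unknown design).** *Let $\sigma>0$ and $\ell=\log(e+\sqrt nD/\sigma)$. Then*

$$R_U^*\le C\,b\Big(\frac\sigma{\sqrt n}+\ell\,r_{cn/\ell}\Big).\tag{3.1}$$

*For every integer $k\ge1$,*

$$R_U^*\ge c\,b\Big(\frac\sigma{\sqrt n}+C^{-k}r_m\Big),\qquad m=C^k\ell^5n^{1+1/k}.\tag{3.2}$$

Take $k=\lceil\sqrt{\log n}\rceil$ and put $\Lambda=\ell^5\exp(C\sqrt{\log n})$. The theorem then reads

$$c\,b\Big(\frac\sigma{\sqrt n}+\frac{r_{\Lambda n}}\Lambda\Big)\le R_U^*\le C\,b\Big(\frac\sigma{\sqrt n}+\Lambda\, r_{n/\Lambda}\Big).\tag{3.3}$$

Here $\Lambda=n^{o(1)}$ whenever $D/\sigma\le\exp(n^{o(1)})$.

**Theorem 3.2 (Known design).** *For every $\sigma\ge0$,*

$$c\,b\Big(\frac{\sigma+r_{Cn}}{\sqrt n}\Big)\le R_I^*\le C\,b\Big(\frac{\sigma+r_{n/40}}{\sqrt n}\Big).\tag{3.4}$$

Neither theorem assumes that $\mathbf X$ is symmetric. The lower bounds hold with probability $1/4$. With Chebyshev's inequality, both theorems therefore apply also to the minimax length of fixed-length 95% confidence intervals.

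The two sides of (3.3) can be far apart if $r_m$ drops abruptly between $n/\Lambda$ and $\Lambda n$, as it does for a ball of dimension proportional to $n$. We do not resolve that window, nor the constant-factor window in (3.4). We make no claim that $\Lambda$ is the smallest possible.

Theorem 3.1 is proved in Sections 5 and 6, and Theorem 3.2 in Section 7.

## 4. Comparing Known and Unknown Designs

### 4.1. Rates of convergence

Let $N(\varepsilon)$ be the covering number of $\mathbf X$.

**Corollary 4.1.** *Fix $\mathbf X$ and $L$ with $\log N(\varepsilon)=\varepsilon^{-1/s+o(1)}$ and $b(\varepsilon)=\varepsilon^{q+o(1)}$, where $s,q>0$. If $\sigma\asymp n^{-\gamma}$ with $\gamma\ge0$, then*

$$R_I^*=n^{-q(1/2+\min(\gamma,s))+o(1)},\qquad R_U^*=n^{-q\min(1/2+\gamma,\,s)+o(1)}.$$

**Proof.** If $\varepsilon<r_m$, then $m\le\log N(\varepsilon/3)$. If $r_m<\varepsilon<D$, Lemma 2.1 gives $\log N(\varepsilon)\le m\lceil\log_2(D/\varepsilon)\rceil$. Hence $r_m=m^{-s+o(1)}$. Now apply (3.3) and (3.4). □

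**Table I. Exponent of $1/n$ in the minimax error**

| | $\sigma$ fixed | $\sigma\asymp n^{-\gamma}$, $\gamma\ge s$ |
|---|---|---|
| Hardest segment alone | $q/2$ | $q(\gamma+1/2)$ |
| Known design | $q/2$ | $q(s+1/2)$ |
| Unknown design | $q\min(s,1/2)$ | $qs$ |

### 4.2. Example: One coefficient among many

Let $\mathbf X=[-1,1]\times B_p^d$, where $B_p^d$ is the unit ball of $l_p^d$ and $1\le p\le2$. Let $L(x)=x_1$ and $\sigma=1$, and suppose $n^{1+\eta}\le d\le n^{1/\eta}$ for some fixed small $\eta>0$. Here $b(\varepsilon)=\min(\varepsilon,2)$.

An inscribed cube and the Varshamov–Gilbert bound give $r_m\ge c\,m^{1/2-1/p}$ for $1\le m\le cd$. The entropy estimates of Schütt (1984) give the reverse inequality up to a power of $\log d$. Therefore

$$R_I^*\asymp n^{-1/2},\qquad R_U^*=n^{1/2-1/p+o(1)}.$$

For $p=2$, take a fixed $k>1/\eta$ in (3.2). It shows that $R_U^*$ stays bounded away from zero, although the condition number of $\Sigma$ is at most 2.

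## 5. Optimal Recovery

We use the following form of the duality of optimal recovery (Micchelli and Rivlin, 1977; Donoho, 1994).

**Lemma 5.1.** *Let $\mathbf Y\subset\mathbf X$ be compact and convex, and let $T$ be a bounded linear map into a Hilbert space. Let $b_T$ be the modulus of $L$ over $\mathbf Y$ for the seminorm $\|T\cdot\|$. For every $t>0$ there are $w_0$ and $w$ with*

$$\|w\|\le b_T(t)/t,\qquad |L(x)-w_0-\langle w,Tx\rangle|\le b_T(t)\quad(x\in\mathbf Y).$$

Taking $\mathbf Y=\mathbf X$ and $T=A$ does not suffice, because random sections of an ellipsoid with slowly decaying axes remain large (Hinrichs et al., 2021). We use instead the convex hull of an $\varepsilon$-net $\mathcal N\subset\mathbf X$.

For $v\in\mathbf X$, let $[v]$ be a nearest point of $\mathcal N$. Put

$$\mathcal S=\Big\{p-p',\ \ \big[\tfrac{p+p'}2\big]-\tfrac{p+p'}2\ :\ p,p'\in\mathcal N\Big\}.$$

**Lemma 5.2 (Hull Lemma).** *Let $\varepsilon<D$ and $J=2\lceil\log_2(D/\varepsilon)\rceil$. Suppose that*

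$$\tfrac12\|v\|\le\|Av\|/\sqrt n\le2\|v\|\qquad(v\in\mathcal S).\tag{5.1}$$

*Then, for all $x,x'\in\operatorname{conv}\mathcal N$,*

$$\|x-x'\|\le2\|A(x-x')\|/\sqrt n+10(J+7)\varepsilon.$$

**Proof.** We iterate Maurey's averaging argument (Pisier, 1981), returning to the net after every step. Put $|v|_*=\max(\|v\|,\|Av\|/(2\sqrt n))$. This norm equals $\|v\|$ on $\mathcal S$.

Let $V_0$ be a random point of $\mathcal N$ with mean $x$. Put $V_{j+1}=[(V_j+V_j')/2]$, where $V_j'$ is an independent copy of $V_j$. The midpoint lies in $\mathbf X$, so the rounding error is an element of $\mathcal S$ of length at most $\varepsilon$. Thus $|EV_J-x|_*\le J\varepsilon$.

The numbers $s_j=(E\|V_j-EV_j\|^2)^{1/2}$ satisfy $s_0\le D$ and $s_{j+1}\le s_j/\sqrt2+\varepsilon$. So $s_J\le4.5\varepsilon$, and

$$E|V_J-EV_J|_*\le E|V_J-V_J'|_*=E\|V_J-V_J'\|\le7\varepsilon.$$

Hence some $p\in\mathcal N$ has $|x-p|_*\le(J+7)\varepsilon$. Choose $p'$ likewise for $x'$. The left side of (5.1) for $p-p'$, with the triangle inequality, gives the claim. □

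**Proof of (3.1).** Put $m=cn/\ell$ and $\varepsilon=r_m+\sigma/(\ell\sqrt n)$. If $\varepsilon\ge D$, a constant estimator suffices. This covers the case $m\le\log2$, in which $r_m=D$.

Otherwise, let $\mathcal N$ be a maximal $\varepsilon$-separated set. Then $J\le C\ell$, and $|\mathcal N|\le e^{mJ/2}$ by Lemma 2.1. Choose $c$ so small that $2mJ\le n/7$.

Apply Lemma 5.1 with $\mathbf Y=\operatorname{conv}\mathcal N$, $T=A$ and $t=\sigma+\sqrt n\,\varepsilon$. Let $\hat L$ be $w_0+\langle w,y\rangle$, truncated to the range of $L$. This rule does not use $\Sigma$.

On the event (5.1), Lemma 5.2 gives

$$b_A(t)\le B:=b\big(2t/\sqrt n+10(J+7)\varepsilon\big),$$

and therefore

$$|\hat L-L(x)|\le b(\varepsilon)+B+\frac Bt\|A(x-[x])\|+\sigma|\langle w,z\rangle|.$$

Since $E\|A(x-[x])\|^2\le2n\varepsilon^2$ and $w$ is independent of $z$, this event contributes at most $CB^2$ to the mean squared error.

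By chi-square tail bounds, (5.1) fails with probability at most $4e^{mJ-n/7}$. The squared error is then at most $b(D)^2\le2^Jb(\varepsilon)^2\le e^{mJ}B^2$. So failure contributes at most $4B^2$.

Finally, $B\le Cb(\sigma/\sqrt n+\ell r_m)$. □

## 6. Concealing the Hardest Subproblem

We now prove (3.2). The idea is to connect the response to the hardest direction by a chain of correlations, passing through random directions of $\mathbf X$.

Regression coefficients depend on the inverse of the covariance, and decay only by a constant factor at each link. Information about the chain decays much faster, by a factor of order $n/m$ at each link. So opening the chain in the middle changes $L$ by more than the data can detect. It also changes the residual variance, and we exploit this to handle small $\sigma$.

### 6.1. Two lemmas

**Lemma 6.1.** *Let $F$ have $M\ge4$ points, with mutual distances in $[\varepsilon,4\varepsilon]$. There are a point $\bar p$ and a random unit vector $v$ such that $\bar p+\tau v\in\operatorname{conv}F$ for $0\le\tau\le\varepsilon/2$, and*

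$$E\exp\big(\langle v,f\rangle^2\log M/700\big)\le2\quad\text{for every unit vector }f.\tag{6.1}$$

The proof is in Section 8.

**Lemma 6.2 (Chain Lemma).** *Let $\xi_0,\dots,\xi_H$ be independent bounded random vectors in Euclidean spaces. Assume that $E\exp(\langle\xi_l,\xi_l'\rangle^2)\le2$ for independent copies $\xi_l'$, and that $\|\xi_0\|^4,\|\xi_H\|^4\le\Gamma$. One observes $\xi_0$, $\xi_H$ and the links*

$$Y_l=\sqrt\beta\,\xi_{l-1}\otimes\xi_l+Z_l,\qquad1\le l\le H,$$

*where the $Z_l$ are independent standard Gaussian matrices. Let $\beta\le1/2$ and $\beta^{2k}\Gamma\le1$.*

*If a link has at least $k$ links on each side, then replacing it by pure noise changes the law of the observations by at most $2\sqrt\beta$ in total variation.*

The proof iterates a second-moment calculation (Ingster and Suslina, 2003) together with a change of measure of the kind used for planted models (Achlioptas and Coja-Oghlan, 2008).

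**Proof.** Let $O_l$ be the inner product of two independent draws from the posterior of $\xi_l$ given $\xi_0,Y_1,\dots,Y_l$. Put $M_l=E\exp(O_l^2/4)$. Then $\log M_0\le\Gamma/4$.

Let $P$ be the law of $(\xi_0,Y_1,\dots,Y_l)$. Let $Q$ be its law when $Y_l$ is replaced by pure noise, and put $T=dP/dQ$. Since $E_PT^{-1}=1$, the Cauchy–Schwarz inequality gives

$$M_l^2\le E_P\big[Te^{O_l^2/2}\big]=E_Q\big[T^2\,E_P(e^{O_l^2/2}\mid\xi_0,Y_1,\dots,Y_l)\big].$$

Now $T$ is the Gaussian likelihood ratio of $Y_l$, averaged over the previous posterior of $\xi_{l-1}$ and the prior of $\xi_l$. Thus $T^2$ cancels the normalizing constants of the two posterior draws. Two Gaussian likelihood ratios with means $\mu,\mu'$ have expected product $e^{\langle\mu,\mu'\rangle}$. Integrating out $Y_l$ therefore gives

$$M_l^2\le E\exp\big(\tilde O^2/2+\beta O_{l-1}\tilde O\big),$$

where $\tilde O$ is the inner product of two prior draws of $\xi_l$, independent of $O_{l-1}$. By Jensen's inequality,

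$$M_l^2\le Ee^{\tilde O^2}\,Ee^{\beta^2O_{l-1}^2/2}\le2M_{l-1}^{2\beta^2}.$$

So $\log M_l\le\frac12\log2+\beta^2\log M_{l-1}$. It follows that $M_l\le3$ for $l\ge k$. The same argument applies from the right end.

When the designated link is pure noise, the two sides are independent. Let $O$ and $O'$ be their posterior inner products at the two ends of that link. The same Gaussian integral gives the chi-square divergence of the original law from the modified one:

$$\chi^2=Ee^{\beta OO'}-1\le Ee^{\beta O^2/2}\,Ee^{\beta O'^2/2}-1\le9^{2\beta}-1\le16\beta.$$

Total variation is at most $\sqrt{\chi^2}/2$. □

### 6.2. Chains and their regression vectors

For $K\ge0$, let $G_K$ be the tridiagonal matrix indexed by $0,\dots,K$, with diagonal $(1,2,\dots,2)$ and off-diagonal entries $-1$. It is the Gram matrix of the differences $v_{j+1}-v_j$ when $v_0=0$ and $v_1,\dots,v_{K+1}$ are orthonormal. Put

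$$\delta=8^{-1/2},\qquad\kappa^K=(I+\delta^2G_K)^{-1}e_0,\qquad\kappa^K_{K+1}=0.$$

With $\theta_0=0$ and $\theta_j=1/(10-\theta_{j-1})$, the solution is

$$\kappa_0^K=\frac8{9-\theta_K},\qquad\kappa_{j+1}^K=\theta_{K-j}\,\kappa_j^K.$$

For $j\ge1$ we have $1/10\le\theta_j\le1/9$ and $\theta_{j+1}-\theta_j=\theta_{j+1}\theta_j(\theta_j-\theta_{j-1})$. Hence the entries of $\kappa^K$ are positive, decreasing and at most 1, and

$$\kappa_{2k}^{2k}\ge\tfrac89\,100^{-k},\qquad \tfrac12\,100^{-k}\le\Delta:=\kappa_0^{2k}-\kappa_0^{k-1}\le1.\tag{6.2}$$

A *chain* is a list of unit vectors $v_1,\dots,v_{2k+1}$, with $v_0=0$. It has two possible states.

- *Closed.* Its loadings are $w_j=v_{j+1}-v_j$ for $0\le j\le2k$, and we set $K=2k$.
- *Open.* Its loadings are the same except that $w_k=v_{k+1}$, and we set $K=k-1$.

In either state, its regression vector is

$$h=\delta\sum_{j=0}^K\kappa_j^Kw_j=\delta\sum_{j=1}^{K+1}(\kappa_{j-1}^K-\kappa_j^K)v_j.\tag{6.3}$$

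The coefficients of the $v_j$ are nonnegative and sum to at most 1.

### 6.3. The priors

Fix $0<\varepsilon<r_m$ and put $t=10^{-4k-2}\varepsilon$. We may assume that $b(t)>0$. Take $x_\pm$ and $F$ from Lemma 2.2, and put

$$M=|F|,\qquad u=\frac{x_+-x_-}{\|x_+-x_-\|},\qquad\lambda=\frac{\|x_+-x_-\|}{2\delta\kappa^{2k}_{2k}}\le2\cdot100^kt.$$

Let $N\ge0$ be the least integer with $\sigma^2(1+\Delta)^N\ge\lambda^2$, and put $\alpha=1/(28(N+2))$. By (6.2), $1/\alpha\le C100^k\ell$. Also $\log M\ge m-\log(9\cdot10^{4k+2})$. So, by taking the constant in (3.2) large, we can arrange that

$$\log M\ge C_0k^3\alpha^{-5}n^{1+1/k},\tag{6.4}$$

where $C_0$ is as large an absolute constant as we need.

We use $N+2$ chains, labelled $\nu\in\{+,-,1,\dots,N\}$. The last vector of chain $+$ is $u$. All the other vectors are drawn independently from the law in Lemma 6.1. The chains have strengths

$$\lambda_+=\lambda_-=\lambda,\qquad\lambda_\nu^2=\sigma^2(1+\Delta)^{\nu-1}\quad(1\le\nu\le N).$$

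Given the states of the chains, let $W$ be the matrix whose columns are all their loadings, and set

$$\Sigma=I+\delta^2WW^T,\qquad x=\tfrac12\bar p+\tfrac12x_-+\sum_\nu\lambda_\nu h_\nu.\tag{6.5}$$

We first check that $x\in\mathbf X$. Summing the geometric series gives

$$\sum_\nu\lambda_\nu\le2\lambda+4\lambda/\Delta\le\varepsilon/4.$$

The coefficient of $u$ is $\|x_+-x_-\|/2$ when chain $+$ is closed, and zero when it is open. By (6.3) and Lemma 6.1, $x$ lies in $\frac12\operatorname{conv}F+\frac12x_+$ in the first case, and in $\frac12\operatorname{conv}F+\frac12x_-$ in the second.

Next we check $\Sigma$. Call the unit vectors *good* if their Gram matrix is within $\alpha/\sqrt n$ of the identity in operator norm. There are at most $k/\alpha$ of them. By (6.1), (6.4) and Markov's inequality for the squared Frobenius norm,

$$P(\text{not good})\le\frac{k^2}{\alpha^2}\cdot\frac{700}{\log M}\cdot\frac n{\alpha^2}\le\alpha.$$

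Let $G$ be the value that $W^TW$ would have for orthonormal vectors. The matrix taking vectors to loadings has norm at most 2. So, for good vectors,

$$\|G\|\le4,\qquad\|W^TW-G\|\le4\alpha/\sqrt n,\qquad I\le\Sigma\le2I.\tag{6.6}$$

### 6.4. Closing one chain

**Lemma 6.3.** *Consider the law of the data under (6.5), with noise variance $\tau^2$, averaged over the random vectors. Suppose that chain $\nu$ is open and that $\tau\ge\lambda_\nu$. If we close it and raise the noise variance to $\tau^2+\Delta\lambda_\nu^2$, this law changes by at most $7\alpha$ in total variation.*

**Proof.** Represent a design row as $a=g+\delta W\eta$, with $g$ and $\eta$ independent standard Gaussian vectors. Let $\eta_0,\dots,\eta_{2k}$ be the coordinates of $\eta$ that belong to chain $\nu$. In both states, introduce the surrogate response

$$\tilde y=\langle a,x-\lambda_\nu h_\nu\rangle+\lambda_\nu\eta_0+\mu z,\qquad\mu^2=\tau^2-\lambda_\nu^2\kappa_0^{k-1}.\tag{6.7}$$

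The vector $x-\lambda_\nu h_\nu$ does not involve chain $\nu$.

*Step 1: the surrogate is close to the response.* Fix good vectors. Put $\hat\kappa=(I+\delta^2W^TW)^{-1}e_0$, where $e_0$ is the coordinate vector of $\eta_0$. Given $a$, the variable $\eta_0$ is Gaussian with mean $\langle a,\delta W\hat\kappa\rangle$ and variance $\hat\kappa_0$.

The matrix $G$ is block diagonal, and the block containing $e_0$ is $G_K$. Extend $\kappa^K$ by zeros, so that $h_\nu=\delta W\kappa^K$. By (6.6),

$$\|\hat\kappa-\kappa^K\|\le\alpha/(2\sqrt n).$$

Moreover, $\mu^2+\lambda_\nu^2\kappa_0^K$ equals $\tau^2$ in the open state and $\tau^2+\Delta\lambda_\nu^2$ in the closed state.

So the conditional means of $\tilde y$ and $y$ differ by a variable of variance at most $\lambda_\nu^2\alpha^2/(2n)$. Their conditional variances differ by at most $\lambda_\nu^2\alpha/(2\sqrt n)$. Since $\tau\ge\lambda_\nu$, the Kullback–Leibler divergence is at most $\alpha^2/n$ per row.

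Apply Pinsker's inequality, and allow for vectors that are not good. Passing to (6.7) costs at most $2\alpha$ in each state.

*Step 2: the two surrogate laws are close.* Now let $\eta_j\in\mathbb R^n$ collect the $n$ rows. Consider the sequence

$$\eta_0,\ v_1,\ \eta_1,\ v_2,\ \dots,\ v_{2k},\ \eta_{2k}.$$

It has $4k$ adjacent pairs. Split the Gaussian matrix with rows $g$ into $4k$ independent parts of equal variance, one for each pair. In the closed state, the design matrix is then

$$(4k)^{-1/2}\sum_{l=1}^{4k}\pm Y_l\ +\ \delta\,\eta_{2k}\otimes v_{2k+1}\ +\ (\text{terms from other chains}).$$

Here the signs are fixed, and $Y_l=\sqrt{k/2}\ \eta\otimes v+Z_l$, where $(\eta,v)$ is the $l$th pair. Opening the chain replaces $Y_{2k}$ by $Z_{2k}$ and does nothing else.

The surrogate data are therefore the same function, in both states, of $\eta_0$, $\eta_{2k}$, the $Y_l$, and variables independent of these.

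Condition each $\eta_j$ on $\|\eta_j\|\le\rho$, where $\rho^2=(2k+1)n/\alpha$. This costs at most $\alpha$ in each state. After conditioning,

$$E\exp\big(\langle\eta_j,\eta_j'\rangle^2/(4\rho^2)\big)\le\sqrt2/(1-\alpha)\le2.$$

Together with (6.1), this shows that Lemma 6.2 applies to the vectors $\eta_j/\sqrt{2\rho}$ and $v_j(\log M/700)^{1/4}$, with

$$\Gamma=\rho^2/4,\qquad\beta^2=700k^2\rho^2/\log M.$$

By (6.4), $\beta^{2k}\Gamma\le1$ and $2\sqrt\beta\le\alpha$. The total cost is $4\alpha+2\alpha+\alpha$. □

### 6.5. Proof of (3.2)

Under prior $+$, close chain $+$ and leave all the others open. Under prior $-$, close chain $-$ and leave all the others open. In both cases the noise variance is the true one, $\sigma^2$.

Starting from either prior, close chains $1,\dots,N$ in turn by Lemma 6.3. When chain $\nu$ is reached, the current noise variance is exactly $\lambda_\nu^2$, so the lemma applies. After these steps the variance is $\sigma^2(1+\Delta)^N\ge\lambda^2$, and we may close the one remaining chain.

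Both routes end at the same law: all chains are closed, and the variance is $\sigma^2(1+\Delta)^N+\Delta\lambda^2$. The two initial laws are therefore within $14(N+1)\alpha$ of each other.

Condition both priors on good vectors. This makes $\Sigma$ admissible and adds at most $2\alpha$, so the total is at most $1/2$. Lemma 2.2 gives $R_U^*\ge b(t)/16$. Let $\varepsilon\uparrow r_m$ and combine with (2.1). □

## 7. Known Designs

### 7.1. The upper bound in Theorem 3.2

We use the usual debiasing construction: fit $x$ on half the sample, and correct the fit on the other half.

Take $\varepsilon>\sigma+r_{n/40}$ and a maximal $\varepsilon$-separated set $\mathcal N$. Let $\hat x\in\mathcal N$ minimize the residual sum of squares on the first $n_1=\lceil n/2\rceil$ observations. At a fixed $v$, this sum has the law of $(\sigma^2+\|x-v\|^2)\chi^2_{n_1}$.

Suppose that $2^j\varepsilon<\|\hat x-x\|\le2^{j+1}\varepsilon$. Then either the chi-square variable at $[x]$ exceeds $2^{j-1}n_1$, or the one at some net point of this shell is below $2^{-j}n_1$. By Lemma 2.1, the shell has at most $e^{(j+1)n_1/20}$ net points. For $j\ge6$, Chernoff's bounds make the total probability at most $2e^{-jn_1/5}$. Hence $E\|\hat x-x\|^2\le C\varepsilon^2$.

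Apply Lemma 5.1 with $\mathbf Y=\mathbf X$, $T=I$ and $t=\varepsilon/\sqrt n$, and put

$$\hat L=w_0+\langle w,\hat x\rangle+\frac1{n-n_1}\sum_{i>n_1}\langle a_i,w\rangle\big(y_i-\langle a_i,\hat x\rangle\big).$$

Given $\hat x$, this has mean $w_0+\langle w,x\rangle$ and variance at most $\|w\|^2(\sigma^2+2\|\hat x-x\|^2)/(n-n_1)$. So $R_I^*\le Cb(\varepsilon/\sqrt n)$. Let $\varepsilon\downarrow\sigma+r_{n/40}$. □

### 7.2. A leave-one-out information inequality

Let $\zeta$ have a prior on the unit ball of a finite-dimensional subspace, and let $u$ be a unit vector. For $0<\tau\le1$, observe

$$y_i=\langle a_i,\zeta+\theta u\rangle+\tau z_i.\tag{7.1}$$

Let $I_k$ be the Fisher information about $\theta$ in $k$ observations, with $\zeta$ integrated out. It does not depend on $\theta$.

At $\theta=0$, let $f_k$ be the conditional density of $y_k$ given $a_k$ and the earlier observations. Put

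$$J_k=E\Big[\langle a_k,u\rangle^2\int (f_k')^2/f_k\Big].$$

**Lemma 7.1.** $I_n\le4n\max_{n<k\le2n}J_k$.

**Proof.** We may assume that $I_n>0$. Let $p_k$ be the joint density of the first $k$ responses given the design. The score is

$$S_k=\sum_{i\le k}g_{ki},\qquad g_{ki}=-\langle a_i,u\rangle\,\partial_i\log p_k.$$

The scores form a martingale. Also $g_{kk}$ has mean zero given the first $k-1$ observations, and $Eg_{kk}^2=J_k$. By exchangeability,

$$I_k=kE[S_kg_{kk}]=kE[(S_k-S_{k-1})g_{kk}]\le k\sqrt{(I_k-I_{k-1})J_k}.$$

Hence

$$\frac1{I_{k-1}}-\frac1{I_k}\ge\frac{I_k-I_{k-1}}{I_k^2}\ge\frac1{k^2J_k}.$$

Sum over $n<k\le2n$. □

So it is enough to make a single predictive density smooth. Convexity lets us do this with a self-similar prior.

**Lemma 7.2.** *Let $F$ have at least $e^{16n}$ points, with mutual distances in $[\varepsilon,4\varepsilon]$, and fix $p_*\in F$. Let $P_0,P_1,\dots$ be independent and uniform on $F$, and put*

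$$\zeta=\frac1{4\varepsilon}\Big(\frac89\sum_{l\ge0}9^{-l}P_l-p_*\Big).$$

*Then $J_k\le C$ for $k\le2n$, uniformly in $0<\tau\le1$.*

The proof is in Section 8.

### 7.3. The lower bound in Theorem 3.2

By (2.1), we may suppose that $\sigma<\varepsilon<r_{Cn}$. Put $t=c\varepsilon/\sqrt n$, assume $b(t)>0$, and apply Lemma 2.2. Once $c$ is fixed, a large enough $C$ ensures that $|F|\ge e^{16n}$.

Use the priors $x=\frac12(p_*+4\varepsilon\zeta)+\frac12x_\pm$, with $\zeta$ from Lemma 7.2. Subtract $\langle a_i,(p_*+x_-)/2\rangle$ from each response and divide by $2\varepsilon$. The two laws take the form (7.1), with $\tau=\sigma/(2\varepsilon)$ and with values of $\theta$ at most $t/(4\varepsilon)$ apart.

For $\sigma>0$, Lemmas 7.1 and 7.2 bound their total variation distance by

$$\frac{t\sqrt{I_n}}{8\varepsilon}\le\frac12,$$

provided $c$ is small enough. The bound persists at $\sigma=0$, because total variation is lower semicontinuous under weak convergence. Lemma 2.2 and (2.1) finish the proof. □

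## 8. Proofs

### Proof of Lemma 2.1

Let $\rho>r_m$. A $\rho$-separated subset of $\mathbf X$ in a ball of radius $2\rho$ has fewer than $e^m$ points. Taking a maximal one shows that this part of $\mathbf X$ is covered by fewer than $e^m$ balls of radius $\rho$. Use the covering statement for $\rho=2^{j-1}\varepsilon,\dots,2\varepsilon$, and then the counting statement for $\rho=\varepsilon$. □

### Proof of Lemma 2.2

Take at least $e^m$ points with mutual distances in $[\varepsilon,4\varepsilon]$. On them, $L$ ranges over an interval of length at most $b(4\varepsilon)\le4\varepsilon b(t)/t$. Divide this into at most $9\varepsilon/t$ intervals of length at most $b(t)/2$, and let $F$ correspond to the fullest one.

The values of $L$ under the two priors are then separated by at least $b(t)/2-b(t)/4=b(t)/4$. Thresholding an estimator in the middle of this gap gives a test. Its two error probabilities sum to at least $1/2$. □

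### Proof of Lemma 5.1

Put $\lambda=b_T(t)/t$. Since $b_T(s)$ is nondecreasing and $b_T(s)/s$ is nonincreasing,

$$\max_{x,x'\in\mathbf Y}\ \min_{\|w\|\le\lambda}\ \big\{L(x)-L(x')-\langle w,T(x-x')\rangle\big\}\le b_T(t).$$

The minimax theorem supplies one $w$ that works for all pairs. Take $w_0=L(x_0)-\langle w,Tx_0\rangle$ for any $x_0\in\mathbf Y$. □

### Proof of Lemma 6.1

Place the origin at a point of $F$. Put

$$s^2=32\varepsilon^2/\log M,\qquad\Psi(\theta)=\log\Big(M^{-1}\sum_{p\in F}e^{\langle\theta,p\rangle}\Big).$$

Let $\theta$ maximize $\Psi(\theta)-s^2\|\theta\|^2/2$. Draw $P\in F$ with probabilities $M^{-1}e^{\langle\theta,p\rangle-\Psi(\theta)}$. Stationarity gives $\bar p:=EP=s^2\theta$, and maximality gives

$$Ee^{\langle f,P-\bar p\rangle}\le e^{s^2\|f\|^2/2}\quad\text{for all }f.$$

Integrating this over a Gaussian multiple of a unit vector $f$ yields

$$E\exp\big(3\langle f,P-\bar p\rangle^2/(8s^2)\big)\le2.$$

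Since $\Psi(\theta)\ge0$ and $\langle\theta,p\rangle\le16\varepsilon^2/s^2$, each point has probability at most $M^{-1/2}\le1/2$. At most one point of $F$ lies at distance less than $\varepsilon/2$ from $\bar p$. Condition on avoiding it, and set $v=(P-\bar p)/\|P-\bar p\|$.

Conditioning raises the bound 2 to at most 4. By Jensen's inequality, halving the exponent restores it. Finally,

$$\frac{\log M}{700}\langle v,f\rangle^2\le\frac3{16s^2}\langle f,P-\bar p\rangle^2.\qquad\square$$

### Proof of Lemma 7.2

The argument adapts the energy method for random projections (Kaufman, 1968). Write $M=|F|$, and let $d=\zeta-\zeta'$ be the difference of two draws. Both $\|\zeta\|$ and $\|d\|$ are at most 1.

*Step 1: posterior draws stay apart.* If two sequences $(P_l)$ first differ at index $l$, then $\|d\|\ge9^{-l-1}$. So independent prior draws satisfy $P(\|d\|<9^{-l})\le M^{-l}$.

Now take independent posterior draws given $j\le2n$ observations. Let $p$ be the conditional density of the responses given the design, evaluated at the data. For $\Phi=\Phi(d)\ge0$, Gaussian integration gives

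$$E[\Phi^3p]=E_{\rm prior}\big[\Phi^3\,(2\pi(2\tau^2+\|d\|^2))^{-j/2}\big].$$

Given $\zeta$, the responses are independent with variance at most 2. So the Cauchy–Schwarz inequality gives

$$(Ep^{-1/2})^2\le Ee^{\|y\|^2/8}\int e^{-\|y\|^2/8}\,dy\le(16\pi)^{j/2}.$$

By Hölder's inequality,

$$(E\Phi)^3\le E[\Phi^3p]\,(Ep^{-1/2})^2\le8^{j/2}E_{\rm prior}\big[\Phi^3\|d\|^{-j}\big].$$

Take $\Phi=\|d\|^{-7}1\{\|d\|<1/9\}$. Since $j+21\le3n$, the right side is at most

$$8^n\sum_{l\ge1}e^{-16nl}\,9^{6nl}\le1.$$

Thus posterior draws satisfy

$$E\|d\|^{-7}\le9^7+1.\tag{8.1}$$

*Step 2: the predictive density is smooth.* For a fresh design vector $a$, let $\varphi$ be the posterior characteristic function of $\langle a,\zeta\rangle$. Averaging over $a$ and the data,

$$E|\varphi(\omega)|^2=Ee^{-\omega^2\|d\|^2/2},$$

$$E|\varphi'(\omega)|^2=E\big[(\langle\zeta,\zeta'\rangle-\omega^2\langle\zeta,d\rangle\langle\zeta',d\rangle)\,e^{-\omega^2\|d\|^2/2}\big]\le E\big[(1+\omega^2\|d\|^2)\,e^{-\omega^2\|d\|^2/2}\big].$$

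The Cauchy–Schwarz inequality and Plancherel's identity give $\|g\|_1^2\le\frac12\int(|\hat g|^2+|\hat g'|^2)$. Apply this to $\hat g=\omega^2\varphi$ and $\hat g=\omega^3\varphi$. Convolution with the noise does not increase $L_1$ norms. So, by (8.1),

$$E\|f_k''\|_1^2+E\|f_k'''\|_1^2\le CE\|d\|^{-7}\le C.\tag{8.2}$$

*Step 3: smoothness bounds information.* We use a local form of Glaeser's inequality. Let $f$ be a smooth positive density, and put $B(y)=\sup_{|h|\le1}|f''(y+h)|$. Then

$$0\le f(y)+hf'(y)+h^2B(y)/2\qquad(|h|\le1).$$

If $|f'|\le B$, minimizing over $h$ gives $f'^2\le2Bf$. Otherwise, one of $h=\pm1$ gives $|f'|\le2f$. In either case $f'^2/f\le2B+4f$.

Since $\int B\le\|f''\|_1+2\|f'''\|_1$, we obtain

$$\int f'^2/f\le4+2\|f''\|_1+4\|f'''\|_1.$$

Now (8.2), the Cauchy–Schwarz inequality and $E\langle a,u\rangle^4=3$ give $J_k\le C$. □
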